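# Convergence Threshold and Strategy Control of the Prisoner's Dilemma with Imitation Rule on Regular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the evolutionary prisoner's dilemma in which every player samples a random neighbor and may copy it if it earns more. Chen and Yu proved that this process converges on the two-dimensional toroidal grid, and asked about other networks. We find the exact convergence threshold on large random $k$-regular networks, for $k=3$, $k=4$ and all sufficiently large $k$. In the donation game with benefit $b$, cost $c$ and no payoff ties, the process converges almost surely from every initial state if and only if $b/c<k$. An explicit threshold holds more generally for tie-free prisoner's dilemmas in which reward plus punishment is at most temptation plus sucker's payoff. For the same degrees and games we determine, up to an error sublinear in the network size, how many fixed defectors are needed to enforce total defection. At the threshold this number jumps from one to the decycling number of the network. Finally, on every connected triangle-free regular network with least Ollivier–Ricci curvature $\kappa$, the tie-free donation game reaches consensus if $|\kappa|b<c$. If $\kappa=0$, every tie-free prisoner's dilemma does so.

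## I. Introduction

A cooperator pays a cost so that others gain, and in a well-mixed population it earns less than a defector. On a network, cooperators can form clusters and help each other. This mechanism, called network reciprocity, has been studied intensively since the simulations of Nowak and May [1]. Its best known quantitative form is the rule of Ohtsuki *et al.* [2]: on a large network of degree $k$, cooperation is favored if the benefit-to-cost ratio satisfies $b/c>k$. That rule and its rigorous versions [3], [4] concern fixation probabilities under death-birth updating and weak selection.

Much of the simulation and control literature uses another rule, in which a player copies a random neighbor only if that neighbor earns more. Selection is then strong, and even convergence is unclear. Convergence results are available for cycles and complete graphs [5] and, under a related imitation rule, for opponent-coordinating players [6]. Chen and Yu [7] proved almost sure (a.s.) convergence of the prisoner's dilemma on the two-dimensional toroidal grid, and asked whether their results extend to other networks, including random ones.

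In the opposite direction, Gómez-Gardeñes *et al.* [8] observed in simulations on random networks that cores of permanent cooperators can be surrounded by players who never settle. They pointed out the role of cycles in these cores. Floría *et al.* [9] constructed special networks with such cores. These works do not determine the payoffs for which the process converges on a typical network.

The contributions of this paper concern convergence and control.

First, it gives a necessary and sufficient condition for convergence from every initial state on random $k$-regular networks. The condition is proved for $k=3$, $k=4$ and all large $k$, and for a class of tie-free prisoner's dilemmas that includes the tie-free donation and Nowak–May games. For the donation game, convergence fails exactly when $b/c>k$. Thus the rule of [2] reappears without weak selection, as the answer to a different question. The paper also identifies why the grid has no such threshold: it is triangle-free and has zero Ollivier–Ricci curvature. Every tie-free prisoner's dilemma reaches consensus on every connected regular network with these two properties.

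Second, it treats the Minimum Agent Consensus Control (MACC) problem of Riehl and Cao [10], with defection as the target. Exact solutions were given for complete, star and ring networks in [10], and the grid was studied in [7]. For the degrees and games above, one fixed defector suffices on a random regular network below the threshold. Above it, one must fix asymptotically as many players as are needed to break every cycle. For large $k$ this is almost the whole population.

Section II defines the model. Section III states and proves the convergence results, and Section IV treats control. Section V concludes. The main counting argument is in the Appendix.

## II. Stochastic Evolutionary Game Model

### A. Regular networks

Let $G$ be a simple $k$-regular graph, $k\ge3$, on a set $V$ of $n$ players. Write $N(v)$ for the set of neighbors of $v$, and $G[A]$ for the subgraph induced by $A\subseteq V$. A *boundary edge* of $A$ is an edge $(x,y)$ with $x\in A$ and $y\notin A$. Let $\partial A$ be the set of all such $y$.

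The *decycling number* $\nabla(G)$ is the least number of vertices whose removal leaves a forest. Removing a vertex removes at most $k$ edges, so $kn/2-k\nabla(G)\le n-\nabla(G)$. Hence
$$\nabla(G)\ge\frac{k-2}{2k-2}\,n\ge\frac n4. \tag{1}$$

Let $G_{n,k}$ be a uniformly random $k$-regular graph on $n$ vertices. "With high probability" (w.h.p.) refers to the choice of this graph, with $k$ fixed, $kn$ even and $n\to\infty$. We use two standard facts [11]: $G_{n,k}$ is connected w.h.p., and its expected number of cycles of any fixed length is bounded.

The Ollivier–Ricci curvature [12] of an edge, for the simple random walk without holding, is
$$\kappa(x,y)=1-\frac1k\min_\phi\sum_{u\in N(x)}\operatorname{dist}(u,\phi(u)), \tag{2}$$
where $\phi$ ranges over the bijections from $N(x)$ to $N(y)$. Let $\kappa(G)$ be its minimum over all edges. If $G$ is triangle-free, every distance in (2) is at least one, so $\kappa(G)\le0$.

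### B. Evolutionary game model with stochastic imitation rule

Each player cooperates ($C$) or defects ($D$), and plays against all its neighbors with the payoff matrix

| | $C$ | $D$ |
|---|---|---|
| $C$ | $p_1$ | $p_2$ |
| $D$ | $p_3$ | $p_4$ |

Throughout, the game is a *prisoner's dilemma*: $p_3>p_1>p_4\ge p_2$. A state is the set $A$ of cooperators, and we put $\nu(v)=|N(v)\cap A|$. Player $v$ earns $f_C(\nu(v))$ or $f_D(\nu(v))$ according to its strategy, where
$$f_C(j)=jp_1+(k-j)p_2,\qquad f_D(j)=jp_3+(k-j)p_4 .$$
Both functions are strictly increasing, and
$$f_C(j)<f_D(j),\qquad 1\le j\le k. \tag{3}$$

All players update simultaneously, and independently given the past. Each selects a uniformly random neighbor, and keeps its own strategy unless that neighbor earns strictly more. As in [7], we always assume:

**(A1)** There is $\delta>0$ such that a player who selects a neighbor with a strictly higher payoff copies it with conditional probability at least $\delta$.

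Following [7], we call this process the stochastic evolutionary game (SEG). It *reaches consensus* if it hits $\emptyset$ or $V$ in finite time. Where stated, we also exclude ties:

**(A2)** $f_C(j)\ne f_D(l)$ for $1\le l<j\le k-1$.

*Remark 1.* Assumption (A1) covers proportional imitation, as well as the rule that always copies a better neighbor. The *donation game* is $(p_1,p_2,p_3,p_4)=(b-c,-c,b,0)$ with $b>c>0$. It has $f_C(j)=jb-kc$ and $f_D(j)=jb$, and (A2) says that $kc/b\notin\{1,\dots,k-2\}$. The *Nowak–May game* is $(1,0,T,0)$ with $T>1$. Both satisfy
$$p_1+p_4\le p_2+p_3. \tag{4}$$

For $F\subseteq V$, the *$F$-SEG* is the same process with the players in $F$ fixed to defection. Its states are the subsets of $V\setminus F$.

## III. Convergence of SEG

**Theorem 3.1 (Convergence threshold on random regular networks).** There is an absolute constant $k_0$ such that, for $k\in\{3,4\}$ or $k\ge k_0$, the following holds w.h.p. on $G_{n,k}$, simultaneously for all prisoner's dilemmas satisfying (A2) and (4).

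i) If $2p_1+(k-2)p_2<p_3+(k-1)p_4$, the SEG reaches consensus a.s. from every initial state.

ii) If $2p_1+(k-2)p_2>p_3+(k-1)p_4$, there is an initial state from which some players cooperate forever, some defect forever, and some a.s. change strategy infinitely often.

Part ii) holds for every $k\ge3$, and needs neither (A2) nor (4).

The two sides of these inequalities are $f_C(2)$ and $f_D(1)$, and (A2) excludes equality. Substituting the games of Remark 1 gives the following.

**Corollary 3.1 (The rule $b/c>k$).** Let $k\in\{3,4\}$ or $k\ge k_0$, and assume (A2). Then w.h.p. the SEG on $G_{n,k}$ converges a.s. from every initial state if and only if $b/c<k$ in the donation game, and if and only if $T>2$ in the Nowak–May game.

*Remark 2.* The simulations in [8] used the Nowak–May game on Erdős–Rényi graphs of mean degree four. The probability of a permanent cooperator core dropped abruptly to zero at $T=2$. Corollary 3.1 shows that this value is the exact convergence threshold on random $4$-regular graphs.

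The next theorem applies to deterministic networks.

**Theorem 3.2 (Convergence under a curvature bound).** Let $G$ be connected, $k$-regular and triangle-free, and put $r=-k\kappa(G)$. Assume (A2) and
$$f_C(l+r)<f_D(l),\qquad 1\le l\le k. \tag{5}$$
Then the SEG reaches consensus a.s. from every initial state. For the donation game, (5) is equivalent to $|\kappa(G)|\,b<c$. If $\kappa(G)=0$, then (5) holds for every prisoner's dilemma.

*Remark 3.* A triangle-free Cayley graph of an Abelian group has $\kappa=0$, as the bijection $\phi(u)=u+y-x$ shows. Theorem 3.2 therefore extends the consensus result of [7] for the prisoner's dilemma to hypercubes, and to toroidal grids of every dimension $d\ge2$ with sides at least four.

### A. CEG and connection to SEG

We use the reduction to a control problem from [7], which goes back to [13]. In the controllable evolutionary game (CEG), a controller chooses the neighbor that each player outside $F$ selects, and a strictly better neighbor is always copied.

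The controller can make any defector *hold*, that is, keep its strategy. If the defector has a defecting neighbor, it selects that neighbor. Otherwise it earns $f_D(k)$, the largest possible payoff.

**Definition 3.1.** A state $A\notin\{\emptyset,V\}$ is a *trap* if the CEG cannot move from $A$ to a proper subset of $A$ in at most two steps.

**Lemma 3.1.** If there is no trap, the $F$-SEG reaches consensus a.s. from every state. If $F\ne\emptyset$, the consensus is total defection.

*Proof.* From every state other than $V$, the CEG can reach $\emptyset$ within $2n$ steps. By (A1), the $F$-SEG follows such a trajectory with conditional probability at least $(\delta/k)^{2n^2}$, whatever the past. So the probability of avoiding $\{\emptyset,V\}$ decays geometrically in time. If $F\ne\emptyset$, then $V$ is not a state. ∎

The next lemma rests on a two-step move. Some neighbors of a defector first become cooperators, which raises its payoff. The defector then converts them back, together with one original cooperator. Special cases of this move appear in the grid proof of [7].

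**Lemma 3.2.** Assume (A2), and let $A$ be a trap with a boundary edge $(x,y)$.

i) We have $f_C(\nu(x))>f_D(\nu(y))$ and $\nu(x)>\nu(y)$.

ii) Suppose that $y$ lies in no triangle. Let $W\subseteq (N(y)\cap\partial A)\setminus F$, and suppose that $\nu(v)\le j$ for all $v\in W\cup\{x\}$. Then $f_D(\nu(y)+|W|)\le f_C(j)$.

*Proof.* i) If $y$ earned more than $x$, the controller could let $x$ copy $y$ while all defectors hold. This would give a proper subset of $A$. Hence $f_C(\nu(x))\ge f_D(\nu(y))$. Since $\nu(y)\ge1$, (3) gives $\nu(x)>\nu(y)$. Since $\nu(x)\le k-1$, (A2) makes the payoff inequality strict.

ii) Let each player in $W$ select a neighbor in $A$, and let the other defectors hold. By i), the players in $W$ switch and no cooperator does. The new state is $A\cup W$.

The set $W\cup\{x\}\subseteq N(y)$ spans no edge. So each of its members still has at most $j$ cooperating neighbors, and earns at most $f_C(j)$. Player $y$ now earns $f_D(\nu(y)+|W|)$. If this exceeded $f_C(j)$, all of $W\cup\{x\}$ could copy $y$ while all defectors hold. The resulting state would lie in $A\setminus\{x\}$, a contradiction. ∎

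### B. Proof of Theorem 3.2

Take $F=\emptyset$, and suppose that $A$ is a trap. Since $G$ is connected, $A$ has boundary edges. Choose one, $(x,y)$, for which $j=\nu(x)$ is largest. By Lemma 3.2 i), $\nu(w)<j$ for every $w\in\partial A$. Put $W=N(y)\cap\partial A$ and $l=\nu(y)+|W|$. Lemma 3.2 ii) gives $f_D(l)\le f_C(j)$.

Let $\phi$ attain the minimum in (2). Its $k$ distances are at least one and sum to at most $k+r$, so at most $r$ of them exceed one. If $u\in N(x)\cap A$ is adjacent to $\phi(u)$, then $\phi(u)\in N(y)\cap(A\cup\partial A)$. This set has $l$ elements, so $l\ge j-r$. By (5),
$$f_D(l)>f_C(l+r)\ge f_C(j),$$
a contradiction. Lemma 3.1 now gives consensus.

In the donation game, (5) reads $rb<kc$. For $r=0$, it is (3). ∎

### C. Proof of Theorem 3.1 i)

We first remove the payoffs from the problem. For $A\subseteq V$ and $3\le j\le k-1$, let
$$Y_j=\{y\notin A:\ y\text{ has a neighbor }x\in A\text{ with }\nu(x)\le j\}.$$
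In particular, $Y_{k-1}=\partial A$.

**Definition 3.2.** A set $A\notin\{\emptyset,V\}$ is a *barrier* if there is $X\subseteq V$ with $|X|\le\ln n$ such that:

**(B1)** $\nu(x)\ge\nu(y)+2$ for every boundary edge $(x,y)$;

**(B2)** for $3\le j\le k-1$, every $y\in Y_j\setminus X$ has at most $j-2$ neighbors in $A\cup Y_j$.

**Proposition 3.1.** If $k\in\{3,4\}$ or $k\ge k_0$, then w.h.p. $G_{n,k}$ has no barrier.

The proof is given in the Appendix. We apply the proposition to the $F$-SEG with $|F|\le1$, which will also be needed in Section IV.

By (4), the difference $f_C(l+1)-f_D(l)$ is nonincreasing in $l$. By hypothesis it is negative at $l=1$. Hence
$$f_C(l+1)<f_D(l)\qquad\text{for all }l\ge1. \tag{6}$$

Let $X$ consist of the vertices that lie in a triangle or have a neighbor in $F$. W.h.p., $|X|\le\ln n$ for every such $F$.

Suppose that $A$ is a trap. Lemma 3.2 i) and (6) give (B1). In particular, $\nu(w)\le j-2$ for $w\in Y_j$. For $y\in Y_j\setminus X$, apply Lemma 3.2 ii) with $W=N(y)\cap Y_j$ and a neighbor $x\in A$ satisfying $\nu(x)\le j$. It gives
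$$f_D(\nu(y)+|W|)\le f_C(j)<f_D(j-1).$$
So $\nu(y)+|W|\le j-2$, which is (B2).

Thus every trap is a barrier. The definition of a barrier involves neither the payoffs nor $F$. By Proposition 3.1, w.h.p. there is no trap for any of the games in i) and any $F$ with $|F|\le1$. Lemma 3.1 completes the proof. ∎

### D. Proof of Theorem 3.1 ii)

Call a cycle $Z$ *sheltered* if every vertex of $\partial Z$ has exactly one neighbor in $Z\cup\partial Z$.

**Lemma 3.3.** Let $f_C(2)>f_D(1)$, and let $Z$ be a sheltered cycle disjoint from $F$. Start the $F$-SEG from the state $Z$. Then the players in $Z$ always cooperate, and those outside $Z\cup\partial Z$ always defect. Each player in $\partial Z\setminus F$ a.s. changes strategy infinitely often.

*Proof.* Suppose that the current state satisfies $Z\subseteq A\subseteq Z\cup\partial Z$. Every player in $\partial Z$ has exactly one cooperating neighbor, so it earns $f_C(1)$ or $f_D(1)$.

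A player in $Z$ earns at least $f_C(2)>f_D(1)$, and does not copy a defector. A player outside $Z\cup\partial Z$ with a cooperating neighbor earns at least $f_D(1)>f_C(1)$, and does not copy a cooperator. So the inclusions persist.

A defector in $\partial Z$ earns less than its neighbor in $Z$. A cooperator in $\partial Z$ earns less than each of its $k-1$ defecting neighbors. Hence every player in $\partial Z\setminus F$ switches with conditional probability at least $\delta/k$ at each step. ∎

*Remark 4.* The faces of the dodecahedron and of a large honeycomb torus are sheltered. On these graphs convergence therefore fails for $b/c>3$. The dodecahedron has $\kappa=-1/3$: a pentagon through an edge gives a bijection of cost four in (2), and cost three would require a $4$-cycle. So the constant in the condition $|\kappa|b<c$ of Theorem 3.2 cannot be improved.

We prove the existence of sheltered cycles in a form strong enough for the control problem. The random marking below is adapted from a standard way of finding induced subdivisions; see [14].

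**Lemma 3.4.** For $k\ge3$ and $\varepsilon>0$ there is $g$ with the following property. Let $G$ be $k$-regular on $n$ vertices. Suppose that no vertex of $U\subseteq V$ lies on a cycle of $G$ of length at most $g$, and that $\nabla(G[U])\ge\varepsilon n$. Then $G[U]$ contains a cycle that is sheltered in $G$.

*Proof.* Let $m$ be large in terms of $k$ and $\varepsilon$, and put $g=4km$.

**Step 1: Pieces.** The components of $G[U]$ with fewer than $m$ vertices are trees, and we discard them. In a rooted spanning tree of each other component, repeatedly cut off a minimal descendant subtree with at least $m$ vertices. Keep any remainder as one more piece. This gives $M\le2n/m$ connected pieces, each with at most $km$ vertices. Each piece induces a tree.

Let $Q$ be the graph on the pieces whose edges are the edges of $G$ between different pieces. By the choice of $g$, it has no multiple edge and no cycle of length at most four. Deleting one endpoint of each of these edges turns $G[U]$ into a forest. So $Q$ has at least $\varepsilon n$ edges, and its average degree is at least $\varepsilon m$.

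Call two distinct pieces *close* if their distance in $G$ is at most three. A ball of radius three has at most $k^3$ vertices, so each piece is close to at most $\Delta=k^4m$ others. We also have:

(∗) If $P$ and $P'$ are adjacent in $Q$, at most $k^3$ pieces are close to both.

To see this, let the edge $uu'$ join $P$ to $P'$, and let $P''$ be close to both. There is a walk from $u$ to $u'$ through $P$, $P''$ and $P'$ that uses two connecting paths of length at most three. Its length is at most $3km+6<g$. It must use the edge $uu'$, since otherwise $u$ would lie on a cycle of length at most $g$. That edge is then on a connecting path, so $\operatorname{dist}(u,P'')\le3$. This proves (∗).

**Step 2: Random marking.** A *link* is a path $R,P,R'$ in $Q$ whose ends are not close. By (∗) and convexity, the number of links is at least
$$\frac12\sum_P\deg_Q(P)\big(\deg_Q(P)-1-k^3\big)\ge\frac{\varepsilon^2m^2M}{4}.$$

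Mark each piece independently with probability $q=m^{-7/4}$. A link is *active* if both its ends are marked. An active link $R,P,R'$ is *isolated* if:

(a) no marked piece other than $R,R'$ is equal or close to one of $R,P,R'$;

(b) no piece close to $P$ is the middle of an active link.

Condition on $R,P,R'$ being active. Then (a) fails with probability at most $3(\Delta+1)q$. For (b), consider the links whose middle is close to $P$. At most $\Delta^3$ of them have no end in $\{R,R'\}$. By (∗), at most $2k^3\Delta$ have exactly one. None has both, since $Q$ has no $4$-cycle. So the link fails to be isolated with probability at most
$$3(\Delta+1)q+\Delta^3q^2+2k^3\Delta q\le\tfrac12$$
for large $m$.

The expected number of isolated links is therefore at least $\varepsilon^2m^2q^2M/8$. For large $m$ this exceeds $qM$, the expected number of marked pieces. Fix a marking with more isolated links than marked pieces.

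**Step 3: The cycle.** Regard the isolated links as edges between marked pieces. They contain a cycle, which we write as $R_1,P_1,R_2,P_2,\dots$. By (a), the middles $P_i$ are unmarked and distinct. By (a), (b) and the definition of a link, two pieces in this cyclic sequence are close only if they are consecutive. Joining the edges between consecutive pieces by paths inside the pieces gives a cycle $Z$ in $G[U]$.

Suppose that $Z$ is not sheltered. No vertex of $Z$ lies in a triangle. So two distinct vertices of $Z$ are joined by a path of length two or three whose interior avoids $Z$. These vertices lie in the same piece or in consecutive pieces. Together with an arc of $Z$, the path forms a cycle of length at most $2km+3\le g$ that meets $U$. This is a contradiction. ∎

Fix $\varepsilon>0$. W.h.p., at most $\varepsilon n$ vertices of $G_{n,k}$ lie on cycles of length at most $g$. Apply Lemma 3.4 to the set $U$ obtained by deleting these vertices and $F$. It follows that w.h.p.
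$$\text{every }F\text{ with }|F|\le\nabla(G_{n,k})-2\varepsilon n\text{ is disjoint from some sheltered cycle.} \tag{7}$$
By (1), we may take $\varepsilon=1/8$ and $F=\emptyset$. Lemma 3.3 then proves Theorem 3.1 ii) for every $k\ge3$, without (A2) or (4). ∎

## IV. Control Strategies of SEG

Let $\operatorname{macc}(G)$ be the least size of a set $F$ such that the $F$-SEG reaches total defection a.s. from every initial state. This is the MACC problem of [10], in the form studied in [7]. Without fixed defectors total cooperation is absorbing, so $\operatorname{macc}(G)\ge1$.

**Theorem 4.1 (Control to total defection).**

i) Under the assumptions of Theorem 3.1 i), w.h.p. $\operatorname{macc}(G_{n,k})=1$, and any player can serve as the fixed defector.

ii) Let $k\ge3$ and $\varepsilon>0$. W.h.p., for every prisoner's dilemma with $2p_1+(k-2)p_2>p_3+(k-1)p_4$,
$$\nabla(G_{n,k})-\varepsilon n\le\operatorname{macc}(G_{n,k})\le\nabla(G_{n,k}).$$

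*Proof.* i) Section III-C shows that w.h.p. there is no trap for any $F$ with $|F|=1$. Apply Lemma 3.1.

ii) The lower bound follows from Lemma 3.3 and from (7), with $\varepsilon/2$ in place of $\varepsilon$.

For the upper bound, let $F$ be a smallest set whose removal leaves a forest. Every nonempty state $A\subseteq V\setminus F$ contains a player $x$ with $\nu(x)\le1$. This player has a defecting neighbor, who earns at least $f_D(1)>f_C(1)$. So $x$ can switch while all defectors hold, and $A$ is not a trap. Apply Lemma 3.1. ∎

*Remark 5.* By (1), at least $(\frac{k-2}{2k-2}-o(1))n$ players must be fixed above the threshold. For large $k$ the number is much higher. Every independent set of $G_{n,k}$ has at most $2n\ln k/k$ vertices w.h.p. [15], and a forest is a union of two independent sets. Hence
$$\operatorname{macc}(G_{n,k})\ge\Big(1-\frac{4\ln k}{k}-o(1)\Big)n .$$

*Remark 6.* Part i) concerns exactly one fixed defector. Additional ones can protect cooperators, because they block the move of Lemma 3.2. For example, take a large toroidal grid with $2p_1+2p_2>p_3+3p_4$, and fix all players outside a $2\times2$ block of cooperators. The block then cooperates forever. So the statement for arbitrary nonempty sets of fixed defectors in [7, Proposition 4.1] needs a restriction. We do not use that statement.

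## V. Concluding Remarks

Under imitation, networks of the same degree can behave very differently. On connected triangle-free regular networks of zero curvature, no tie-free prisoner's dilemma sustains both strategies forever. On random regular networks a cycle of cooperators can survive forever once $f_C(2)>f_D(1)$. For the degrees and games of Theorem 3.1, no other structure prevents consensus below this threshold.

Regularity is essential for the threshold, as a small example in the spirit of [9] shows. Consider any donation game, with payoffs summed over neighbors. Let $x$ be adjacent to $L$ leaves and to two players $y,w$ of degree two, where the other neighbor of $y$ is a leaf $z$. Choose $L$ with $Lb-(L+2)c>2b$. If $x$ and its leaves start as cooperators and $z$ starts as a defector, they keep these strategies, and $y$ a.s. switches infinitely often. An Erdős–Rényi graph of fixed mean degree contains this structure w.h.p. So on such graphs, convergence from every initial state fails for each fixed $b>c$.

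Several questions remain open. Theorem 3.1 i) is not proved for $5\le k<k_0$, and the proof gives a very large $k_0$. We expect the theorem to hold for all $k\ge3$. The exact convergence condition without (4), or with payoff ties, is also unknown. Finally, the threshold concerns the worst initial state and unlimited time. It does not determine the time to consensus or the typical outcome from a random initial state.

## Appendix: Proof of Proposition 3.1

For $k=3$, a boundary edge has $\nu(x)\le2$ and $\nu(y)\ge1$, which contradicts (B1). Since $G_{n,3}$ is connected w.h.p., it has no barrier. From now on $k\ge4$.

We use the configuration model. Each vertex has $k$ half-edges, and all half-edges are paired uniformly at random. The resulting graph is simple with probability bounded away from zero, and is then distributed as $G_{n,k}$ [11]. It suffices to show that, with probability $1-o(1)$, the pairing is not a connected simple graph with a barrier.

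Write $|A|=s=\sigma n$. There are only $e^{o(n)}$ choices of $s$ and $X$. So when a bound is exponentially small in $n$, we may regard $s$ and $X$ as fixed.

### A. Three estimates

**Sparse sets.** Fix a set of $s=\sigma n$ vertices. The expected number of $m$-element sets of pairs inside it is
$$\frac1{2^m m!}\prod_{i=0}^{m-1}\frac{(ks-2i)(ks-2i-1)}{kn-2i-1}\le\Big(\frac{ek\sigma s}{2m}\Big)^m .$$
Hence, for $d\ge k\sigma$, the expected number of $s$-sets that induce average degree at least $d$ is at most
$$\Big[\frac e\sigma\Big(\frac{ek\sigma}{d}\Big)^{d/2}\Big]^s. \tag{8}$$

Put $\sigma_0=1/(25k^3)$. For $d=3$ the bracket is at most $2.35\sqrt{k^3\sigma}$, so the sum of (8) over $1\le s\le\sigma_0n$ tends to zero. For large $k$ and $\sigma\ge\sigma_0$, the bracket is at most $1/2$ for each value of $d$ in the last three lines below. Thus w.h.p. every set of density $\sigma$ induces average degree less than
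$$\begin{cases}
3, & \sigma\le\sigma_0,\\
3.5, & \sigma\le k^{-2.4},\ k\text{ large},\\
4.6, & \sigma\le k^{-1.8},\ k\text{ large},\\
10(k\sigma+\ln k), & \text{any }\sigma,\ k\text{ large}.
\end{cases} \tag{9}$$
We only count sets that obey (9).

By (B1), a boundary edge of a barrier satisfies $\nu(x)\ge3$ and $k-\nu(y)\ge k-\nu(x)+2\ge3$. So both $G[A]$ and $G[V\setminus A]$ have minimum degree at least three, and
$$\sigma_0<\sigma<1-\sigma_0. \tag{10}$$

For the next two estimates, fix $A$ and reveal all pairs that meet it. The remaining half-edges, called *free*, are paired uniformly. Let $Y\subseteq V\setminus A$ be determined by the revealed pairs, as the sets $Y_j\setminus X$ are.

**Independent sets.** Suppose that $Y$ has $h$ free half-edges, and pair them one at a time. If the first $i$ are paired outside $Y$, the next is paired inside $Y$ with probability at least $(h-i-1)/(k(1-\sigma)n)$. So, conditionally on the revealed pairs,
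$$\mathbb P(Y\text{ spans no edge})\le\exp\Big(-\frac{h(h-1)}{2k(1-\sigma)n}\Big). \tag{11}$$

**Sets of small maximum degree.** Suppose that $|Y|=\beta n\ge9$, that every vertex of $Y$ has at least $k/2$ free half-edges, and that $J\le k/8$. Then, conditionally on the revealed pairs,
$$\mathbb P(G[Y]\text{ has maximum degree}\le J)\le\mathbb P\big(\operatorname{Bin}(\lfloor k/4\rfloor,\beta/6)\le J\big)^{\beta n/2}. \tag{12}$$

To prove this, choose $\lceil|Y|/2\rceil$ vertices of $Y$. For each in turn, pair $\lfloor k/4\rfloor$ of its free half-edges. Stop as soon as some vertex of $Y$ has more than $J$ half-edges paired inside $Y$.

Before stopping, each vertex of $Y$ has lost at most $J$ half-edges as partners, so the procedure can continue. The unchosen vertices of $Y$ keep at least $(3k/8)\lfloor|Y|/2\rfloor\ge k|Y|/6$ free half-edges. So each pairing lands in $Y$ with conditional probability at least $\beta/6$. Each chosen vertex is therefore completed without stopping with at most the binomial probability in (12). This proves (12).

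### B. Large $k$

All estimates below hold for $k$ large and then $n$ large. By (10), four cases cover every barrier.

**Case I: $\sigma_0<\sigma\le k^{-2.4}$.** Put $z=k^3\sigma$. We first count the sets $A$ with minimum degree at least three and average degree below $3.5$.

Specify the half-edges paired inside $A$ by choosing three at every vertex and $i$ further ones, where $2m=3s+i\le3.5s$. Since $(2m-1)!!\le\sqrt2(2m/e)^m$, these half-edges are paired among themselves with probability at most
$$\frac{(2m-1)!!}{(kn-2m)^m}\le\sqrt2\,\theta^m,\qquad\text{where }\ \theta=\frac{3.5\,\sigma}{ek(1-\sigma)}.$$
The expected number of such sets is therefore at most
$$\sqrt2\binom ns\binom k3^s\sum_{i\ge0}\frac{(ks)^i}{i!}\theta^{(3s+i)/2}
\le\sqrt2\Big[\frac{ek^3}{6\sigma}\theta^{3/2}e^{k\sqrt\theta}\Big]^s
\le\sqrt2\,(0.67\sqrt z)^s .$$
Here we used $\frac e6(3.5/e)^{3/2}<0.663$ and $k\sqrt\theta=O(k^{-0.7})$.

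At least half of the vertices of such a set have $\nu=3$. By (B1), each of their outside neighbors has exactly one neighbor in $A$. Thus $|Y_3|\ge(k-3)s/2$, and each vertex of $Y_3$ has $k-1$ free half-edges. By (B2), the set $Y_3\setminus X$ spans no edge. By (11), this has conditional probability at most
$$\exp\Big(-\frac{(k-1)^2(k-3)^2}{8k}\,\sigma s+o(n)\Big)\le e^{-zs/9}.$$

For every $z>0$,
$$0.67\sqrt z\,e^{-z/9}\le0.67\sqrt{4.5/e}<0.87 .$$
So the expected number of barriers of size $s$ is at most $\sqrt2\,(0.87)^s$, which is exponentially small in $n$.

**Case II: $k^{-2.4}<\sigma\le k^{-1.8}$.** The set $A$ has minimum degree at least three and average degree below $4.6$. So at least $s/5$ of its vertices have $\nu\le4$. By (B1), every vertex of $Y_4$ has at most two neighbors in $A$, so $|Y_4|\ge(k-4)s/10$.

The set $Y=Y_4\setminus X$ therefore has density $\beta\ge k\sigma/11\ge k^{-1.4}/11$. By (B2), $G[Y]$ has maximum degree at most one. For an absolute constant $c_1>0$,
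$$\mathbb P\big(\operatorname{Bin}(\lfloor k/4\rfloor,k^{-1.4}/66)\ge2\big)\ge c_1k^{-0.8}.$$
So (12) with $J=1$ gives conditional probability at most $\exp(-c_1k^{0.2}s/22)$. There are at most $(e/\sigma)^s\le k^{3s}$ choices of $A$, and the product is exponentially small.

**Case III: $k^{-1.8}<\sigma\le10^{-6}$.** Put $j=\lfloor20(k\sigma+\ln k)\rfloor$, so that $3\le j\le k/8$. By (9), at least $s/2$ vertices of $A$ have $\nu\le j$. Each of them lies on at least $k/2$ boundary edges. By (B1), every vertex of $Y_j$ has at most $j$ neighbors in $A$, so $|Y_j|\ge ks/(4j)$.

The set $Y=Y_j\setminus X$ therefore has density $\beta\ge k\sigma/(5j)$. By (B2), $G[Y]$ has maximum degree at most $j$. Since $\sigma\le10^{-6}$ and $k^2\sigma\ge k^{0.2}$,
$$250j^2\le2\cdot10^5\,(k^2\sigma^2+\ln^2k)\le k^2\sigma .$$
Hence the binomial variable in (12) has mean at least $k\beta/25\ge k^2\sigma/(125j)\ge2j$. By the Chernoff bound, it is at most $j$ with probability at most $e^{-j/4}$.

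So (12) with $J=j$ gives conditional probability at most $e^{-j\beta n/8}\le e^{-ks/40}$. The product with the at most $k^{3s}$ choices of $A$ is exponentially small.

**Case IV: $\sigma>10^{-6}$.** Here we count the sets $B=V\setminus(A\cup\partial A)$ instead of $A$.

For fixed disjoint sets $A$ and $B$, pair the half-edges of $B$ one at a time. This takes at least $k|B|/2$ steps, so no edge joins $B$ to $A$ with probability at most $(1-\sigma)^{k|B|/2}$. There are at most $3^n$ pairs $(A,B)$. Hence w.h.p. every barrier in this case has $|B|\le Kn/k$, where $K=4\cdot10^6$.

By (B2) with $j=k-1$, every vertex of $\partial A\setminus X$ has at least three neighbors in $B$. The vertices of $A$ have none. Consequently,
$$\text{at most }\ln n\text{ vertices outside }B\text{ have exactly one neighbor in }B. \tag{13}$$
Moreover, (10) gives $\sigma_0n\le|V\setminus A|\le(k+1)|B|+\ln n$, so $|B|\ge n/k^5$.

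Now fix any set $B$ with $n/k^5\le|B|\le Kn/k$, and reveal only the pairs inside it. By (9), the number $h$ of its other half-edges satisfies $k|B|/2\le h\le Kn$. Their partners form a uniform $h$-subset of the $k(n-|B|)$ half-edges outside $B$. Let $S$ be the number of outside vertices that receive exactly one partner. Then
$$\mathbb ES=h\prod_{i=1}^{k-1}\Big(1-\frac{h-1}{k(n-|B|)-i}\Big)\ge h\Big(1-\frac{2K}{k}\Big)^k\ge e^{-3K}h .$$

Replacing one element of the subset changes $S$ by at most two. Revealing the partners one at a time and applying Azuma's inequality gives
$$\mathbb P(S\le\mathbb ES/2)\le\exp\Big(-\frac{(\mathbb ES)^2}{32h}\Big)\le\exp\Big(-\frac{e^{-6K}k|B|}{64}\Big).$$
There are at most $(ek^5)^{|B|}$ sets of this size. Since $K$ does not depend on $k$, the product is exponentially small for large $k$. So w.h.p. no such set satisfies (13).

The four cases prove the proposition for $k\ge k_0$.

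### C. The case $k=4$

By (B1), every boundary edge has $\nu(x)=3$ and $\nu(y)=1$. So the boundary edges form a matching. Write its size as $\xi n$, where $0<\xi\le\min(\sigma,1-\sigma)$. The expected number of $s$-sets with such a matching is
$$\binom n{\sigma n}\binom{\sigma n}{\xi n}\binom{(1-\sigma)n}{\xi n}16^{\xi n}(\xi n)!\,
\frac{((4\sigma-\xi)n-1)!!\;((4-4\sigma-\xi)n-1)!!}{(4n-1)!!}.$$

By (B2), the set $\partial A\setminus X$ spans no edge. By (11), this has conditional probability at most $\exp(-\frac{9\xi^2n}{8(1-\sigma)}+o(n))$.

Let $H(\sigma)=-\sigma\ln\sigma-(1-\sigma)\ln(1-\sigma)$. By Stirling's formula, the expected number of barriers with these parameters is at most $e^{n\Phi+o(n)}$, where
$$\Phi=-H(\sigma)+\sigma\,\psi\Big(\frac\xi\sigma\Big)+(1-\sigma)\,\psi\Big(\frac\xi{1-\sigma}\Big)-\frac{9\xi^2}{8(1-\sigma)},$$
$$\psi(t)=t\ln\frac2{\sqrt t}-(1-t)\ln(1-t)+2\Big(1-\frac t4\Big)\ln\Big(1-\frac t4\Big).$$
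The last two terms of $\psi$ sum to
$$\frac t2-\sum_{i\ge2}\frac{(1-2\cdot4^{-i})\,t^i}{i(i-1)}\le\frac t2-\frac{7t^2}{16}.$$
With $\gamma=\sqrt{\sigma(1-\sigma)}$, it follows that
$$\Phi\le\Psi(\sigma,\xi):=-H(\sigma)+\xi\ln\frac{4e\gamma}{\xi}-\frac{7+18\sigma}{16\gamma^2}\,\xi^2 .$$
For $\sigma\ge1/2$ we have $\Psi(\sigma,\xi)\le\Psi(1-\sigma,\xi)$. So it suffices to bound $\Psi$ for $\sigma_0<\sigma\le1/2$ and $0<\xi\le\sigma$.

**Case I: $1/4\le\sigma\le1/2$.** Put $\xi=\gamma u$. We use the tangent bound $u\ln(4e/u)\le u\ln8+1/2$ and the standard inequality $H(\sigma)\ge4\gamma^2\ln2$. Maximizing the resulting quadratic in $u$ gives
$$\Psi\le-4\gamma^2\ln2+\frac\gamma2+\gamma u\ln8-\frac{23}{32}u^2\le\frac\gamma2-1.26\,\gamma^2 .$$
Since $\gamma\ge0.43$, this is less than $-0.01$.

**Case II: $\sigma_0<\sigma<1/4$.** Put $\rho=\sigma/(1-\sigma)<1/3$. The function $\Psi$ is concave in $\xi$, and its derivative at $\xi=\sigma$ is
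$$\ln\frac4{\sqrt\rho}-\frac{7+25\rho}{8}\ge\ln(4\sqrt3)-\frac{23}{12}>0 .$$
So its maximum over $0<\xi\le\sigma$ is attained at $\xi=\sigma$. Also,
$$\frac{H(\sigma)}\sigma=-\ln\rho+\Big(1+\frac1\rho\Big)\ln(1+\rho)\ge1-\ln\rho .$$
Therefore
$$\frac{\Psi}{\sigma}\le\ln(4\sqrt\rho)-\frac{7+25\rho}{16}.$$
The right side is largest at $\rho=8/25$, where it is less than $-0.12$.

Thus $\Phi$ is at most a negative constant throughout the range (10). Summing over the $e^{o(n)}$ choices of $s$, $\xi n$ and $X$ completes the proof. ∎
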